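\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\D}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\e}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Sparse approximation of individual elements of a closed convex hull}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Burusheva and Temlyakov proved that, in a Banach space with modulus of smoothness of power type $q$, the best $m$-term approximation of a countable convex combination of dictionary elements is $o(m^{-1+1/q})$. They also showed that this bound may fail on the closed convex hull, and that it fails for two standard greedy algorithms. We characterize the separable reflexive spaces in which the $o$-bound holds on the whole closed convex hull of every dictionary. The deciding condition is a Banach--Saks property. For $q=2$ and $2<r<\infty$ it holds in $\ell_r$ and fails in $L_r$. The characterization rests on a bound for the asymptotic constant of each individual element, which is sharp in $\ell_q$. We also show that a relaxed greedy algorithm attains the $o$-bound if the number of elements taken at one iteration tends to infinity, however slowly.
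\end{abstract}

\section{Introduction}

A rate of approximation that is sharp for a class need not be sharp for any single member of the class. For $m$-term approximation with respect to a general dictionary this effect was studied by Burusheva and Temlyakov \cite{BT}. We strengthen their theorem in two directions. In Sections \ref{A} and \ref{B} we determine when it extends from countable convex combinations to the closed convex hull. In Section \ref{C} we prove a stable form of it, which can be realized by a greedy algorithm. Let us give the definitions and the statements.

Throughout, $X$ is a real Banach space, $1<q\le2$ and $p:=q/(q-1)$. A {\it system} is a nonempty symmetric subset $\D$ of the unit ball of $X$. A {\it dictionary} is a system with dense linear span. Let $A_1^o(\D)$ be the set of sums $\sum_{i=1}^\infty c_ig_i$ with $g_i\in\D$ and $\sum|c_i|\le1$. Its closure $A_1(\D)$ is the closed convex hull of $\D$. We write $\Sigma_m(\D)$ for the set of linear combinations, and $\co_m(\D)$ for the set of convex combinations, of at most $m$ elements of $\D$. Put
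$$
\sigma_m(f,\D):=\dist(f,\Sigma_m(\D)),\qquad
\rho(u):=\sup_{\|x\|=\|y\|=1}\frac{\|x+uy\|+\|x-uy\|}2-1 .
$$
The classical bound for the class is the following property of $X$.

\medskip
\noindent{\bf (M$_q$)} {\it There is $C_0>0$ such that $\sigma_m(f,\D)\le C_0m^{-1/p}$ for all systems $\D$, all $f\in A_1(\D)$ and all $m\ge1$.}
\medskip

By Maurey's lemma \cite{Pi} it holds in every space of Rademacher type $q$. Spaces with $\rho(u)\le\gamma u^q$ are reflexive and have type $q$, and in them the bound is attained by greedy algorithms (see \cite{DGDS} and \cite{Tbook}, Chapter 6). Our starting point is the following result.

\begin{Theorem}[\cite{BT}]\label{T0} If $\rho(u)\le\gamma u^q$, then for every dictionary $\D$ and every $f\in A_1^o(\D)$
\be\label{o}
\sigma_m(f,\D)=o(m^{-1/p}).
\ee
\end{Theorem}

Two negative results accompany this theorem in \cite{BT}. In $\ell_q$ the bound (\ref{o}) may fail for $f\in A_1(\D)$. In $\ell_2$ it may fail for the residuals of the Orthogonal and the Relaxed Greedy Algorithms, even when $f\in A_1^o(\D)$.

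We show that the first of these failures depends on the space, and we identify the spaces where it occurs. We need the strong $q$-Banach--Saks property (cf. \cite{HRS}).

\medskip
\noindent{\bf (BS$_q$)} {\it Every weakly null sequence in $X$ has a subsequence $\{w_k\}$ with $\|w_1+\dots+w_m\|=o(m^{1/q})$.}

\begin{Theorem}\label{T1} Let $X$ be separable and reflexive. The bound (\ref{o}) holds for every dictionary $\D$ and every $f\in A_1(\D)$ if and only if $X$ satisfies {\rm(M$_q$)} and {\rm(BS$_q$)}.
\end{Theorem}

\begin{Corollary}\label{C1} Let $X$ be a separable reflexive space of type $q$, for instance a separable space with $\rho(u)\le\gamma u^q$. Then (\ref{o}) holds on $A_1(\D)$ for all dictionaries if and only if $X$ satisfies {\rm(BS$_q$)}. For $q=2$ this means that no weakly null sequence in $X$ generates a spreading model equivalent to $\ell_2$.
\end{Corollary}

For example, let $2<r<\infty$. In $\ell_r$ we get $\sigma_m(f,\D)=o(m^{-1/2})$ for every $\D$ and every $f\in A_1(\D)$. In $L_r[0,1]$, which has the same modulus of smoothness but contains $\ell_2$, this is false. The rate $o(m^{-1/2})$ in $\ell_r$ cannot be improved (see Remark \ref{R1}).

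Theorem \ref{T1} is derived from a bound for a single element and a single dictionary. Call a sequence $y=\{y_n\}$ {\it good} if it is weakly null and the limit
$$
N_y(c_1,\dots,c_m):=\lim_{n_1\to\infty,\ n_1<\dots<n_m}\Big\|\sum_{i=1}^mc_iy_{n_i}\Big\|
$$
exists for all $m$ and $c_1,\dots,c_m$. The seminorm $N_y$ is the {\it spreading model} of $y$. By the Brunel--Sucheston theorem \cite{BS}, every weakly null sequence has a good subsequence. For a good $y$ put
$$
\la_y(m):=N_y(\underbrace{1,\dots,1}_{m}),\qquad \La(y):=\limsup_{m\to\infty}m^{-1/q}\la_y(m).
$$
For $x\ne0$ let $\beta_\D(x)$ be the infimum of $\La(\{g_n-x\})$ over all sequences $g_n\in\D$ such that $\{g_n-x\}$ is good, with $\inf\emptyset=\infty$. Set $\beta_\D(0):=0$. Let $\La(\D)$ be the supremum of the same numbers $\La(\{g_n-x\})$ over all $x\ne0$ and all such sequences, with $\sup\emptyset=0$. Finally, for $f\in A_1(\D)$ define
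$$
B(f,\D):=\inf\int h\,d\mu .
$$
The infimum is over Borel functions $h\ge\beta_\D$ and over probability measures $\mu$ on $A_1(\D)$ with $\int x\,d\mu(x)=f$. All measures are Radon for the norm topology.

\begin{Theorem}\label{T2} Let $X$ satisfy {\rm(M$_q$)}. Then for every system $\D$ and every $f\in A_1(\D)$
\be\label{ind}
\limsup_{m\to\infty}m^{1/p}\sigma_m(f,\D)\le C_0B(f,\D).
\ee
If $X$ is reflexive, then $B(f,\D)\le\La(\D)$.
\end{Theorem}

Constant sequences show that $\beta_\D=0$ on $\D$. Hence $B(f,\D)=0$ on $A_1^o(\D)$, and Theorem \ref{T2} contains Theorem \ref{T0}. It has a converse for every dictionary.

\begin{Theorem}\label{T3} Let $X$ be reflexive and satisfy {\rm(M$_q$)}. For every system $\D$
$$
\frac{\La(\D)}{80}\le\sup_{\D'\subset\D}\ \sup_{f\in A_1(\D')}\ \limsup_{m\to\infty}m^{1/p}\sigma_m(f,\D')\le C_0\La(\D),
$$
where $\D'$ runs over the subsystems of $\D$.
\end{Theorem}

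Subsystems are needed here, since $\sigma_1(f,\D)=0$ when $\D$ is the unit ball. In $\ell_q$ one has $\La(y)=\lim\|y_n\|$. So in $\ell_q$ the bound (\ref{o}) holds on the closed hulls of all subsystems of $\D$ if and only if every sequence from $\D$ with a nonzero weak limit converges in norm.

We turn to the second negative result of \cite{BT}, and assume that $\rho(u)\le\gamma u^q$. For $f\in A_1(\D)$ define the {\it stable error} by
$$
\sigma_m^*(f,\D)^q:=\sup_{z\in X}\big(\dist(f+z,\co_m(\D))^q-\|z\|^q\big).
$$
Taking $z=0$ we see that $\sigma_m\le\sigma_m^*$. Let $\kappa\ge1$ be a constant such that
\be\label{kappa}
\limsup_n\|z+y_n\|^q\le\|z\|^q+\kappa^q\limsup_n\|y_n\|^q
\ee
for all $z$ and all weakly null $\{y_n\}$. By Lemma \ref{EL1} one can take $\kappa^q=1+2q\gamma$. In $\ell_q$ one can take $\kappa=1$.

\begin{Theorem}\label{T4} Let $\rho(u)\le\gamma u^q$ and let $\D$ be a system. For every $f\in A_1(\D)$ the limit
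$$
\Gamma(f):=\lim_{m\to\infty}m^{1/p}\sigma_m^*(f,\D)
$$
exists and equals $\inf_m m^{1/p}\sigma_m^*(f,\D)$. For every probability measure $\mu$ on $A_1(\D)$
\be\label{Jensen}
\Gamma\Big(\int x\,d\mu(x)\Big)\le\int\Gamma(x)\,d\mu(x).
\ee
Moreover, $\Gamma(f)\le\kappa B(f,\D)$. In particular, $\Gamma=0$ on $A_1^o(\D)$, and $\Gamma=0$ on $A_1(\D)$ if $X$ satisfies {\rm(BS$_q$)}.
\end{Theorem}

If $X$ is separable, then (\ref{Jensen}) and Choquet's theorem \cite{Ph} show that the stable $o$-bound holds on $A_1(\D)$ if and only if it holds at the extreme points of $A_1(\D)$. In $\ell_q$ Theorem \ref{T4} gives (\ref{ind}) with $C_0$ replaced by $1$, and Theorem \ref{BT1} shows that this constant is attained.

Let $\{L_k\}_{k\ge1}$ be natural numbers and $M_k:=L_1+\dots+L_k$, $M_0:=0$.

\medskip
{\bf Block Relaxed Greedy Algorithm (BRGA).} Set $G_0:=0$. For $k\ge1$ do the following.

1). For $s\in\co_{L_k}(\D)$ let $G(s):=(1-L_k/M_k)G_{k-1}+(L_k/M_k)s$. Choose $s_k\in\co_{L_k}(\D)$ with
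$$
\|f-G(s_k)\|^q\le\inf_{s\in\co_{L_k}(\D)}\|f-G(s)\|^q+M_k^{-q}.
$$

2). Put $G_k:=G(s_k)$. Thus $G_k\in\co_{M_k}(\D)$.

\begin{Theorem}\label{T5} Let $\rho(u)\le\gamma u^q$ and $L_k\to\infty$. For every system $\D$, every $f\in A_1(\D)$ and every realization of the BRGA
$$
\limsup_{k\to\infty}M_k^{1/p}\|f-G_k\|\le\Gamma(f).
$$
In particular, $\|f-G_k\|=o(M_k^{-1/p})$ for all $f\in A_1^o(\D)$, and for all $f\in A_1(\D)$ if $X$ satisfies {\rm(BS$_q$)}.
\end{Theorem}

The proof of Theorem \ref{T0} starts from an expansion of $f$, while the BRGA does not use one. The numbers $L_k$ may grow arbitrarily slowly, but they cannot stay bounded (see Theorem \ref{CT1}).

We conclude with the related work. When $f$ is the barycenter of a Radon measure on $\D$ itself and $X$ has type $q$, the bound (\ref{o}) follows from the stratified sampling method of Makovoz \cite{Mak}, and for $q<2$ also from de Acosta's law of large numbers \cite{dA}. We regard that case as known. The difficulty with $A_1(\D)$ is that representing measures live, in general, only on the weak closure of $\D$. The recent results on optimality of Maurey's lemma \cite{IK} and the entropy bounds for compact dictionaries \cite{LS,Li} concern the rate for the whole class.

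Our proofs borrow several ideas. Splitting off a part of small mass comes from the proof of Theorem \ref{T0}, and the lower bounds of Section \ref{B} develop the examples of \cite{BT}. The first step of Lemma \ref{CL1} is Makovoz's stratification. Bounds of the form $\sigma_m^*=O(m^{-1/2})$ are familiar in the Hilbert space theory of greedy algorithms (see \cite{BCDD}). For $L_k=1$ the BRGA is an incremental algorithm of the kind studied in \cite{DGDS}, and taking several elements at one iteration was studied in \cite{LT}. We do not know a characterization like Theorem \ref{T1} for nonreflexive spaces.

\section{Upper bounds for elements of the closed hull}\label{A}

{\bf Proof of Theorem \ref{T2}.} The idea is to apply (M$_q$) to a new system, each element of which costs a fixed large number $L$ of terms.

Take $\mu$ and $h$ from the definition of $B(f,\D)$ with $H:=\int h\,d\mu<\infty$. After adding an arbitrarily small constant to $h$ we may assume that $\beta_\D<h<\infty$ almost everywhere. The measure $\mu$ is concentrated on a separable set, so there are $d_1,d_2,\ldots\in\D$ whose closed span has full measure. Put
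$$
V_n:=\spn\{d_1,\dots,d_n\},\qquad \cE_{L,n}:=\{u\in\Sigma_L(\D)+V_n:\ \|u\|\le1\}.
$$
The set $\cE_{L,n}$ is a system. The set
$$
{\mathcal C}_{L,n}:=\{(x,t)\in X\times[0,\infty):\ x\in V_n+tL^{-1/p}A_1(\cE_{L,n})\}
$$
is a convex cone. It is closed, because $V_n$ is finite-dimensional and $A_1(\cE_{L,n})$ is closed and bounded. The Borel sets $W_{L,n}:=\{x:(x,h(x))\in{\mathcal C}_{L,n}\}$ increase with $n$.

\begin{Lemma}\label{AL1} Almost every $x$ belongs to $\bigcup_nW_{L,n}$ for all sufficiently large $L$.
\end{Lemma}
\begin{proof} Let $x$ lie in the closure of $\bigcup_nV_n$ and let $\beta_\D(x)<h(x)<\infty$. The case $x=0$ is trivial. If $x\neq0$, there are $g_j\in\D$ such that $y=\{g_j-x\}$ is good and $\La(y)<h(x)$. For all large $L$ we then have $\la_y(L)/L<h(x)L^{-1/p}$. Fix such an $L$, and choose $n$ and $v\in V_n$ with
$$
\la_y(L)/L+\|x-v\|<h(x)L^{-1/p}.
$$
The elements $u_j:=(g_{j+1}+\dots+g_{j+L})/L-v$ belong to $h(x)L^{-1/p}\cE_{L,n}$ for large $j$, and they converge weakly to $x-v$. A closed convex set is weakly closed. Hence $x-v\in h(x)L^{-1/p}A_1(\cE_{L,n})$, that is, $x\in W_{L,n}$.
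\end{proof}

Let $0<\e<1$. By Lemma \ref{AL1} we can choose $L$, and then $n$, so that $W:=W_{L,n}$ has measure at least $1-\e$. Write $f=f'+f''$ with $f':=\int_Wx\,d\mu$. The integral of $(x,h(x))$ over $W$ lies in the closed convex cone ${\mathcal C}_{L,n}$. Therefore
$$
f'\in V_n+HL^{-1/p}A_1(\cE_{L,n}),\qquad f''\in\e A_1(\D).
$$
Note that $V_n+\Sigma_k(\cE_{L,n})\subset\Sigma_{kL+n}(\D)$. Applying (M$_q$) to $\cE_{L,n}$ and to $\D$, we get for all $k,l\ge1$
$$
\sigma_{kL+n+l}(f,\D)\le C_0H(kL)^{-1/p}+C_0\e\, l^{-1/p}.
$$
The choice $l=\lceil\e m\rceil$, $k=\lfloor(m-l-n)/L\rfloor$ gives
$$
\limsup_{m\to\infty}m^{1/p}\sigma_m(f,\D)\le C_0H(1-\e)^{-1/p}+C_0\e^{1/q}.
$$
Letting $\e\to0$ and taking the infimum over $\mu$ and $h$, we obtain (\ref{ind}).

Let now $X$ be reflexive, and take $\Omega$ and $\mu$ from Lemma \ref{EL2}. Every $x\in\Omega$ is the weak limit of a sequence $g_n\in\D$, and $\{g_n-x\}$ has a good subsequence. Thus $\beta_\D\le\La(\D)$ on $\Omega$, and $B(f,\D)\le\La(\D)$. \qed

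\medskip
Since $\La(\D')\le\La(\D)$ for $\D'\subset\D$, this proves the upper bound in Theorem \ref{T3}. Under (BS$_q$) we have $\La(\D)=0$ for every $\D$ by Lemma \ref{EL3}(ii). So the sufficiency part of Theorem \ref{T1} is also proved, and it does not need separability.

\section{Lower bounds for elements of the closed hull}\label{B}

The following lemma holds in any Banach space.

\begin{Lemma}\label{BL1} Let $y$ be a good sequence with $\La(y)>0$. Let $x\ne0$, and let $Q_0$ be a compact set which contains $x$ and lies in the ball of radius $\frac32\|x\|$ about $0$. There is a subsequence $\{w_k\}$ of $y$ such that every system of the form $\D'=\{\pm(x_k+w_k)\}_{k\ge1}$ with $x_k\in Q_0$ satisfies
$$
\limsup_{m\to\infty}m^{1/p}\sigma_m(x,\D')\ge\La(y)/80 .
$$
\end{Lemma}
\begin{proof} Write $\la:=\la_y$ and $a:=\la(1)$. By the properties of $N_y$ recalled before Lemma \ref{EL3}, $a\le\la(m)\le ma$. In particular $a>0$. Let $F$ be a norming functional of $x$. Dropping finitely many terms, we assume that $|F(y_n)|\le\|x\|/2$ for all $n$. Put
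$$
Q:=5\,\overline{\co}(Q_0\cup-Q_0),\qquad \eta_k:=2^{-k}a/30 .
$$
We choose $w_k=y_{n_k}$ inductively. Given $w_1,\dots,w_{k-1}$, the set
$$
Q_k:=Q+\Big\{\sum_{i<k}c_iw_i:\ \sum_{i<k}|c_i|\le1\Big\}
$$
is compact. Take $n_k>n_{k-1}$ so large that every finite sum $v=\sum_{n\ge n_k}b_ny_n$ has the following two properties.

(a) If $\sum|b_n|\le1$, then $\|z+v\|\ge\|z\|-\eta_k$ for all $z\in Q_k$.

(b) If $m\le2^k$ and at most $m$ of the $b_n$ are nonzero, then $\|v\|\ge\frac{\la(m)}{5m}\sum|b_n|$.

\noindent For (a), take norming functionals of the points of a finite $\eta_k/3$-net of $Q_k$, and require them to be at most $\eta_k/3$ in absolute value at all $y_n$, $n\ge n_k$. Property (b) follows from Lemma \ref{EL3}(i), since the limit defining $N_y$ is uniform on the unit sphere of $\ell_1^m$.

Let $m\ge2$ and $z\in Q$. Let $\sum|c_k|=1$, with at most $m$ nonzero $c_k$. Denote
$$
r:=\Big\|z+\sum_kc_kw_k\Big\|,\qquad T_k:=\sum_{i\ge k}c_iw_i .
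$$
By (a), $\|z+\sum_{i<k}c_iw_i\|\le r+\eta_k$, and so $\|T_k\|\le2r+\eta_k$. By (b) for one term,
$$
a|c_k|/5\le\|T_k-T_{k+1}\|\le4r+2\eta_k .
$$
Let $l:=\lceil\log_2m\rceil$. We sum the last inequality over $k<l$ and apply (b) to $T_l$. Since $m\eta_l\le\la(m)/30$, we get
$$
\sum_{k<l}|c_k|\le\frac{20r\log_2m}{a}+\frac13,\qquad
\sum_{k\ge l}|c_k|\le\frac{10mr}{\la(m)}+\frac16 .
$$
The two left sides add up to $1$. Hence
\be\label{B1}
r\ge r_m:=\frac1{20}\Big(\frac m{\la(m)}+\frac{2\log_2m}a\Big)^{-1}.
\ee

Now let $s=\sum c_k(x_k+w_k)$ be an arbitrary $m$-term combination, and put $t:=\sum|c_k|$. We have $|F(x_k+w_k)|\le2\|x\|$. So for $t\le1/4$ we get $\|x-s\|\ge F(x-s)\ge\|x\|/2$. For $t>1/4$ we have
$$
(s-x)/t=z+\sum_k(c_k/t)w_k,\qquad z:=\sum_k(c_k/t)x_k-x/t\in Q,
$$
and (\ref{B1}) gives $\|x-s\|\ge r_m/4$. Thus $\sigma_m(x,\D')\ge\min\{\|x\|/2,r_m/4\}$. It remains to note that $\limsup m^{1/p}r_m=\La(y)/20$.
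\end{proof}

{\bf Proof of Theorem \ref{T3}.} Only the lower bound remains. Let $x\ne0$ and $g_n\in\D$ be such that $y=\{g_n-x\}$ is good and $\La(y)>0$. Apply Lemma \ref{BL1} with $Q_0=\{x\}$. Then $\D'=\{\pm(x+w_k)\}$ is a subsystem of $\D$, and $x\in A_1(\D')$ because $x+w_k\to x$ weakly. Taking the supremum over $x$ and $\{g_n\}$ completes the proof. \qed

\medskip
{\bf Proof of Theorem \ref{T1}.} It remains to show that both conditions are necessary.

{\it Necessity of} (BS$_q$). If it fails, Lemma \ref{EL3}(ii) gives a good sequence $y$ with $\La(y)>0$. We rescale it so that $\|y_n\|\le1/4$. Take $x$ with $\|x\|=1/2$. Take a sequence $z_0=0,z_1,z_2,\dots$ with dense span such that $\|z_j\|\le1/4$ and $z_j\to0$. Apply Lemma \ref{BL1} with $Q_0:=\{x+z_j\}_{j\ge0}$, and let $\{x_k\}$ take each value of $Q_0$ infinitely often. Each $x+z_j$ is a weak limit of elements of $\D':=\{\pm(x_k+w_k)\}$, so it lies in $A_1(\D')$. Hence $\D'$ is a dictionary, $x\in A_1(\D')$, and (\ref{o}) fails for $x$.

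{\it Necessity of} (M$_q$). Suppose that it fails. Then $X$ is infinite-dimensional. We construct a dictionary $\D$ and $f\in A_1^o(\D)$ for which $m^{1/p}\sigma_m(f,\D)$ is unbounded.

Say that a closed subspace $Z$ is {\it transversal} to a finite-dimensional subspace $Y$ if $\|v+z\|\ge\|v\|/2$ for all $v\in Y$, $z\in Z$. Every $Y$ has a transversal subspace of finite codimension, namely the common kernel of norming functionals of a finite $1/2$-net of the unit sphere of $Y$.

We claim that for every $N$ and every closed subspace $Z$ of finite codimension there are a finite system $\cE\subset Z$, an element $\varphi\in\co\cE$ and $m$ with
\be\label{B2}
\sigma_m(\varphi,\cE)\ge Nm^{-1/p}.
\ee
For $Z=X$ this follows from the failure of (M$_q$), since $\sigma_m$ is continuous and does not decrease on passing to a subsystem. For general $Z$ it is enough to embed each finite-dimensional subspace of $X$ into $Z$ with distortion depending only on $Z$. Write $X=Z\oplus W$ with $\dim W=k$. The given subspace lies in $Y\oplus W$ for some finite-dimensional $Y\subset Z$. Choose a $k$-dimensional $W'\subset Z$ transversal to $Y$. Both $Y\oplus W$ and $Y\oplus W'\subset Z$ are isomorphic to $Y\oplus_1\ell_1^k$ with constants independent of $Y$. The claim follows. Note that (\ref{B2}) forces $m\ge N^p$.

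Let $z_1,z_2,\dots$ be unit vectors with dense span. Put $Y_0:=\{0\}$, $Z_1:=X$ and $m_0:=0$. At step $j$ we have a finite-dimensional $Y_{j-1}$ and a subspace $Z_j$ of finite codimension transversal to it. By the claim, choose a finite system $\cE_j\subset Z_j$, an element $\varphi_j\in\co\cE_j$ and $m_j>m_{j-1}$ with
$$
\sigma_{m_j}(\varphi_j,\cE_j)\ge4^jm_j^{-1/p}.
$$
Take $Z_j'\subset Z_j$ of finite codimension transversal to $Y_{j-1}+\spn\cE_j$. Take $w_{j,0},\dots,w_{j,m_j}\in Z_j'$ of norm at most $1/2$, with sum zero, any $m_j$ of which are linearly independent. Choose $0<\e_j\le1/2$ such that
\be\label{B3}
\e_j\Big|\sum_ic_i\Big|\le2^{-j-3}\Big\|\sum_ic_iw_{j,i}\Big\|
\ee
whenever at most $m_j$ of the $c_i$ are nonzero. Let $Y_j$ be spanned by $Y_{j-1}$, $\cE_j$, the $w_{j,i}$ and $z_j$. Take $Z_{j+1}\subset Z_j'$ of finite codimension transversal to $Y_j$.

Let $\D$ consist of all the $\cE_j$ and all the elements $\pm(w_{j,i}+\e_jz_j)$. Its span contains every $z_j$, so it is a dictionary. Put $f:=\sum_j2^{-j}\varphi_j\in A_1^o(\D)$. Any $s\in\Sigma_{m_j}(\D)$ is a finite sum $\sum_l(s_l+u_l+t_lz_l)$, where
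$$
s_l\in\Sigma_{m_j}(\cE_l),\qquad u_l=\sum_ic_{l,i}w_{l,i},\qquad t_l=\e_l\sum_ic_{l,i},
$$
and at most $m_j$ of the $c_{l,i}$ are nonzero. With some $v_0\in Y_{j-1}$ we have
$$
v:=f-s+\sum_{l\ge j}t_lz_l=v_0+(2^{-j}\varphi_j-s_j)-u_j+(2^{-j-1}\varphi_{j+1}-s_{j+1})-u_{j+1}+\cdots .
$$
By transversality each partial sum of this series has norm at most $2\|v\|$, so each term has norm at most $4\|v\|$. By (\ref{B3}), $\sum_{l\ge j}|t_l|\le\|v\|/2$. Therefore
$$
\|f-s\|\ge\frac12\|v\|\ge\frac18\|2^{-j}\varphi_j-s_j\|\ge2^{j-3}m_j^{-1/p}.
$$
Theorem \ref{T1} is proved. \qed

\medskip
Corollary \ref{C1} follows from Theorem \ref{T1}, Maurey's lemma and Lemma \ref{EL3}(ii), (iii).

\begin{Remark}\label{R1} {\rm Let $q<r<\infty$ and let $X$ be the $\ell_r$-sum of the spaces $\ell_q^n$, $n\ge1$. For $q=2$ this space is isomorphic to $\ell_r$ (see \cite{Pe}). It is reflexive and has type $q$. It satisfies (BS$_q$), because a gliding hump argument gives subsequences with sums $O(m^{1/r})$. So (\ref{o}) holds on $A_1(\D)$ for all $\D$.

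No faster rate is possible. Let $\D=\{\pm e_{n,i}\}$ be the canonical basis and $f=\sum_na_nn^{-1}\sum_{i\le n}e_{n,i}$, where $a_n\ge0$ and $\sum a_n\le1$. The block $n=2m$ gives $\sigma_m(f,\D)\ge\frac12a_{2m}m^{-1/p}$. Given positive $\delta_m\to0$, take $a_{2m}=\delta_m^{1/2}$ along a sufficiently sparse sequence of $m$, and $a_n=0$ otherwise. Then $\sigma_m(f,\D)\ne O(\delta_mm^{-1/p})$.}
\end{Remark}

We next show that the bound of Theorem \ref{T4} can be an asymptotic equality. Write $\ell_q=Y\oplus_qY'$ with two copies of $\ell_q$, and let $\{e_n\}$ be the canonical basis of $Y'$. Let $Q\subset Y$ be a nonempty symmetric compact set, and let $d>0$ satisfy $\|x\|^q+d^q\le1$ on $Q$. Denote by $\|\cdot\|_Q$ the Minkowski functional of $\overline{\co}\,Q$. The examples of \cite{BT} for best approximation correspond to a two-point set $Q$.

\begin{Theorem}\label{BT1} Let every tail of a sequence $\{x_n\}\subset Q$ be dense in $Q$, and let $\D:=\{\pm(x_n+de_n)\}$. Then every $f\in\overline{\co}\,Q$ belongs to $A_1(\D)$ and
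$$
\lim_{m\to\infty}m^{1/p}\sigma_m(f,\D)=\Gamma(f)=B(f,\D)=d\|f\|_Q .
$$
\end{Theorem}
\begin{proof} If $x_{n_j}\to x$, then $\{x_{n_j}+de_{n_j}-x\}$ is good with $\la(m)=dm^{1/q}$. So $Q\subset A_1(\D)$ and $\beta_\D\le d$ on $Q$. We may assume that $f\ne0$. Then $f/\|f\|_Q$ is the barycenter of a probability measure $\nu$ on $Q$. The measure $\|f\|_Q\nu+(1-\|f\|_Q)\delta_0$ shows that $B(f,\D)\le d\|f\|_Q$. Theorem \ref{T4} with $\kappa=1$, proved in the next section, gives
$$
\limsup_{m\to\infty}m^{1/p}\sigma_m(f,\D)\le\Gamma(f)\le B(f,\D)\le d\|f\|_Q .
$$
Conversely, let $s=\sum c_n(x_n+de_n)$ have $m$ terms and $t:=\sum|c_n|$. By H\"older's inequality
$$
\|f-s\|^q\ge\dist(f,t\,\overline{\co}\,Q)^q+d^qt^qm^{1-q}.
$$
Fix $0<t_0<\|f\|_Q$. For $t\le t_0$ the first term is at least a positive constant independent of $m$. For $t>t_0$ the second term is at least $(dt_0m^{-1/p})^q$. Hence $\liminf m^{1/p}\sigma_m(f,\D)\ge dt_0$, and we let $t_0\to\|f\|_Q$.
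\end{proof}

\section{Stable error bounds and greedy approximation}\label{C}

In this section $\rho(u)\le\gamma u^q$, $K:=1+2q\gamma$, and we omit $\D$ from the notation $\sigma_m^*(f,\D)$. Taking $z=R/t$ in the definition of $\sigma_L^*$ we obtain
\be\label{S}
\inf_{s\in\co_L(\D)}\|R+t(x-s)\|^q\le\|R\|^q+t^q\sigma_L^*(x)^q
\ee
for all $x\in A_1(\D)$, $R\in X$ and $t>0$.

\medskip
{\bf Proof of Theorem \ref{T4}.} For $x\in A_1(\D)$ and any bounded linear functional $J$ we have $\inf_{g\in\D}J(x-g)\le0$. So Lemma \ref{EL1} gives $\sigma_1^*(x)^q\le2^qK$. Each $(\sigma_L^*)^q$ is a supremum of continuous functions, hence Borel. The functions
$$
\Gamma_n(x):=\min_{L\le n}L^{1/p}\sigma_L^*(x)
$$
are therefore Borel and uniformly bounded. They decrease to $\Gamma_\infty(x):=\inf_LL^{1/p}\sigma_L^*(x)$. The main step is the following lemma.

\begin{Lemma}\label{CL1} If $\mu$ is a probability measure on $A_1(\D)$ and $f=\int x\,d\mu$, then
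$$
\limsup_{m\to\infty}m^{1/p}\sigma_m^*(f)\le\int\Gamma_\infty\,d\mu .
$$
\end{Lemma}
\begin{proof} Fix $0<\e<1$. Choose $n$ and a Borel function $h$ with finitely many values such that
$$
h>\Gamma_n\ \text{ on }A_1(\D),\qquad H:=\int h\,d\mu\le\int\Gamma_\infty\,d\mu+\e .
$$
Put $\theta:=\e/(2n)$ and fix $\delta>0$. The measure $\mu$ is Radon and $A_1(\D)$ is bounded. So, up to a null set, we can partition $A_1(\D)$ into Borel sets $P_1,\dots,P_J$ of measures $\pi_j>0$, such that $h$ is constant on each $P_j$ and $\sum_j\pi_j(\operatorname{diam}P_j)^q\le\delta$. Let $z\in X$ and $m\ge2nJ/\e$.

{\it Step 1. We replace $\mu$ by a measure with few atoms.} For each $j$ draw $k_j:=\lceil\theta m\pi_j\rceil$ points from the normalized restriction of $\mu$ to $P_j$, all independently, and give each of them the weight $\pi_j/k_j$. We obtain at most $\theta m+J$ random points $x_i$ and nonrandom weights $a_i$ with
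$$
0<a_i\le\frac1{\theta m},\qquad\sum_ia_i=1,\qquad\sum_ia_ih(x_i)=H,\qquad\E\sum_ia_ix_i=f .
$$
Let $R:=z+f-\sum a_ix_i=z+\sum a_i(\E x_i-x_i)$. We apply (\ref{E2}) conditionally to one summand at a time and get
$$
\E\|R\|^q\le\|z\|^q+K\sum_ia_i^q\,\E\|x_i-\E x_i\|^q\le\|z\|^q+K\delta(\theta m)^{1-q}.
$$
Fix points $x_i$ for which $\|R\|^q$ does not exceed the right side.

{\it Step 2. We replace the points $x_i$ by combinations of elements of $\D$.} Put $h_i:=h(x_i)>0$. Choose $L_i\le n$ with $\sigma_{L_i}^*(x_i)^q<h_i^qL_i^{1-q}$, and set
$$
N_i:=\Big\lceil\frac{(1-\e)m\,a_ih_i}{HL_i}\Big\rceil .
$$
Starting from $R$, for each $i$ in turn we apply (\ref{S}) $N_i$ times with $x=x_i$, $L=L_i$, $t=a_i/N_i$, each time to the vector obtained at the previous application. This yields $s_{i,l}\in\co_{L_i}(\D)$, $1\le l\le N_i$. The final vector is $z+f-s$, where $s:=\sum_{i,l}(a_i/N_i)s_{i,l}$, and
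$$
\|z+f-s\|^q\le\|R\|^q+\sum_i(a_ih_i)^q(N_iL_i)^{1-q}\le\|R\|^q+H^q((1-\e)m)^{1-q}.
$$
The element $s$ is a convex combination of at most
$$
\sum_iN_iL_i\le(1-\e)m+n(\theta m+J)\le m
$$
elements of $\D$. Since $z$ was arbitrary, for all $m\ge2nJ/\e$
$$
m^{q-1}\sigma_m^*(f)^q\le K\delta\theta^{1-q}+H^q(1-\e)^{1-q}.
$$
We let $m\to\infty$, then $\delta\to0$, and then $\e\to0$.
\end{proof}

Lemma \ref{CL1} with $\mu=\delta_f$ shows that the limit $\Gamma(f)$ exists and equals $\Gamma_\infty(f)$. For general $\mu$ the lemma is then (\ref{Jensen}).

Let $y=\{g_j-x\}$ be good, with $g_j\in\D$. The elements $s_j:=(g_{j+1}+\dots+g_{j+L})/L$ of $\co_L(\D)$ converge weakly to $x$, and $\|x-s_j\|\to\la_y(L)/L$. By (\ref{kappa}), $\sigma_L^*(x)\le\kappa\la_y(L)/L$ for every $L$. Hence $\Gamma(x)\le\kappa\La(y)$. Also $\Gamma(0)=0$, since $0\in\co_2(\D)$. Thus $\Gamma\le\kappa\beta_\D$, and (\ref{Jensen}) gives $\Gamma(f)\le\kappa B(f,\D)$. The last assertion of the theorem follows from the bounds for $B(f,\D)$ obtained above, because $X$ is reflexive. \qed

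\medskip
{\bf Proof of Theorem \ref{T5}.} Put $R_k:=M_k(f-G_k)$. Then $R_0=0$ and $M_k(f-G(s))=R_{k-1}+L_k(f-s)$. By the choice of $s_k$ and by (\ref{S}),
$$
\|R_k\|^q\le\|R_{k-1}\|^q+L_k^q\sigma_{L_k}^*(f)^q+1 .
$$
Since $L_k\to\infty$, Theorem \ref{T4} gives $L_k^q\sigma_{L_k}^*(f)^q+1=L_k(\Gamma(f)^q+o(1))$. Summation yields $\|R_k\|^q\le M_k(\Gamma(f)^q+o(1))$. This is the required bound, because $M_k^{1/p}\|f-G_k\|=M_k^{-1/q}\|R_k\|$. \qed

\medskip
The next example, modelled on those of \cite{BT}, shows that bounded blocks do not suffice.

\begin{Theorem}\label{CT1} For every $L$ there are a dictionary $\D$ in $\ell_2$, an element $f\in\co_{L+1}(\D)$ and $\delta>0$ with the following property. If $L_k\le L$ for all $k$, then some realization of the BRGA, with exact minimization at every step, satisfies $\|f-G_k\|\ge\delta(M_k+1)^{-1/2}$ for all $k$.
\end{Theorem}
\begin{proof} Let $\ell_2$ be the orthogonal sum of an $L$-dimensional space $W$ and the closed span of an orthonormal sequence $e_0,e_1,\dots$. Take $w_0,\dots,w_L\in W$ of norm $1/2$ with sum zero, any $L$ of which are linearly independent. Choose $0<\delta\le1/2$ such that $\|\sum c_iw_i\|^2\ge\delta^2\sum c_i^2$ whenever at most $L$ of the $c_i$ are nonzero. Put
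$$
f:=e_0/2,\qquad u_i:=f+w_i,\qquad g_n:=f+\delta e_n\quad(n\ge1).
$$
Then $\D:=\{\pm u_i\}\cup\{\pm g_n\}$ is a dictionary and $f$ is the average of the $u_i$.

Suppose that $G_{k-1}$ involves only the $g_n$. In any $s\in\co_{L_k}(\D)$ replace the $u_i$ that occur by distinct elements $g_n$ which occur neither in $s$ nor in $G_{k-1}$. By orthogonality and the choice of $\delta$, this does not increase $\|f-G(s)\|$. The unused $g_n$ are interchangeable, so the infimum in step 1) is attained at a combination of the $\pm g_n$ alone. By induction we obtain a realization in which $G_k=\sum c_ng_n$ with at most $M_k$ terms. With $t:=\sum c_n$ we get
$$
\|f-G_k\|^2\ge\frac{(1-t)^2}4+\frac{\delta^2t^2}{M_k}\ge\delta^2\Big((1-t)^2+\frac{t^2}{M_k}\Big)\ge\frac{\delta^2}{M_k+1}.
$$
\end{proof}

\section{Auxiliary lemmas}\label{E}

The facts in this section are standard. We give short proofs in the form used above.

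\begin{Lemma}\label{EL1} Let $\rho(u)\le\gamma u^q$ and $K:=1+2q\gamma$. For each $z\in X$ there is a bounded linear functional $J_z$ such that
\be\label{E1}
\|z+v\|^q\le\|z\|^q+J_z(v)+K\|v\|^q,\qquad v\in X .
\ee
Consequently, (\ref{kappa}) holds with $\kappa^q=K$, and every bounded random vector $\xi$ with mean zero satisfies
\be\label{E2}
\E\|z+\xi\|^q\le\|z\|^q+K\,\E\|\xi\|^q .
\ee
\end{Lemma}
\begin{proof} Put $J_0:=0$. By homogeneity it remains to treat $\|z\|=1$. Let $F$ be a norming functional of $z$ and $t:=\|z+v\|-1$. Then $t\ge-1$ and $|t|\le\|v\|$. The definition of $\rho$ and the bound $\|z-v\|\ge1-F(v)$ give $t\le F(v)+2\gamma\|v\|^q$. Integrating the inequality $|(1+s)^{q-1}-1|\le|s|^{q-1}$ we get $(1+t)^q\le1+qt+|t|^q$. This proves (\ref{E1}) with $J_z:=qF$.
\end{proof}

\begin{Lemma}\label{EL2} Let $X$ be reflexive and $f\in A_1(\D)$. Then $f$ is the barycenter of a Radon probability measure on a closed set $\Omega\subset A_1(\D)$, each point of which is the weak limit of a sequence from $\D$.
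\end{Lemma}
\begin{proof} There are finitely supported probability measures $\mu_j$ on $\D$ whose barycenters converge to $f$. Let $\Omega$ be the weak closure of the union of their supports. It is a bounded subset of a separable reflexive subspace, so it is compact and metrizable in the weak topology. In particular, its points are weak limits of sequences from $\D$. A weak$^*$ limit point $\mu$ of $\{\mu_j\}$ in $C(\Omega)^*$ is a probability measure with barycenter $f$. In a separable Banach space the weak and the norm Borel sets coincide, and every Borel probability measure is Radon.
\end{proof}

Let $y$ be a good sequence. The seminorm $N_y$ does not change when zeros are inserted among the coordinates. Since $y$ is weakly null, $N_y$ does not increase when some coordinates are replaced by zeros (see \cite{BL}). By convexity it does not increase when the coordinates are multiplied by numbers from $[0,1]$. Changes of signs increase it at most by the factor $2$.

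\begin{Lemma}\label{EL3} {\rm(i)} For a good $y$ we have $N_y(c_1,\dots,c_m)\ge\frac{\la_y(m)}{4m}\sum|c_i|$.

{\rm(ii)} The space $X$ satisfies {\rm(BS$_q$)} if and only if $\La(y)=0$ for all good $y$.

{\rm(iii)} Let $q=2$ and let $X$ have type $2$. A good $y$ has $\La(y)>0$ if and only if $N_y$ is equivalent to the $\ell_2$ norm.
\end{Lemma}
\begin{proof} For $c\in{\mathbb R}^k$ let $c^{(j)}$ be $c$ shifted by $j$ places to the right. Note that in each of the $m$ positions $k,\dots,m+k-1$ the shifts $c^{(0)},\dots,c^{(m+k-2)}$ display each of $c_1,\dots,c_k$ exactly once, and zeros otherwise.

(i) Keeping the coordinates of one sign, we reduce to $c_i\ge0$ and lose at most half of $\sum|c_i|$. Add the $2m-1$ shifts (here $k=m$) and keep the $m$ positions above. This gives $\la_y(m)\sum c_i\le(2m-1)N_y(c)$.

(ii) Let $y$ be good. Choose $n_1<n_2<\dots$ such that for $j\le2^k$ any sum of $j$ distinct terms $y_n$, $n\ge n_k$, has norm within $1$ of $\la_y(j)$. Let $\{w_k\}$ be any subsequence of $\{y_{n_k}\}$, let $m\ge2$ and $k:=\lceil\log_2m\rceil$. The sum $w_1+\dots+w_m$ differs from $w_{k+1}+\dots+w_{k+m}$ by at most $2k$ terms. Hence
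$$
\|w_1+\dots+w_m\|=\la_y(m)+O(\log m).
$$
If (BS$_q$) holds, we apply it to $\{y_{n_k}\}$ and get $\La(y)=0$. The converse follows from the same formula, since every weakly null sequence has a good subsequence.

(iii) Let $T$ be the type $2$ constant of $X$. The seminorm $N_y$ inherits the type $2$ inequality by passing to the limit. Averaging over signs gives $N_y(c)\le2T\la_y(1)\|c\|_2$. Let now $c\in{\mathbb R}^k$, $\|c\|_2=1$, and $Z:=\sum_{j=0}^{m+k-2}\varepsilon_jc^{(j)}$ with independent random signs $\varepsilon_j$. By Khintchine's inequality, $m$ coordinates of the nonnegative vector $\E|Z|$ are at least $1/2$. Therefore
$$
\la_y(m)/2\le N_y(\E|Z|)\le2\,\E N_y(Z)\le2T(m+k-1)^{1/2}N_y(c).
$$
Letting $m\to\infty$ we get $N_y(c)\ge\La(y)/(4T)$. So $\La(y)>0$ implies the equivalence. The converse is immediate.
\end{proof}

\end{document}
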